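\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=1.2in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{{\mathbf R}}
\newcommand{\X}{{\mathbf X}}
\newcommand{\Y}{{\mathbf Y}}
\newcommand{\e}{\epsilon}
\newcommand{\Ct}{{\mathcal C}^{(2)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}{\noindent{\bf Proof\ \ }}
\newcommand{\finpf}{\hfill$\Box$\par\medskip}

\begin{document}
\title{Goldstein growth and the complexity\\ of Lipschitz minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear growth of the Goldstein modulus has been proposed as a source of fast convergence in nonsmooth optimization. We determine what it guarantees independently of dimension. Consider 1-Lipschitz functions with a minimizer in the unit ball, and with modulus everywhere at least $\alpha$ times the distance to that minimizer, the distance being capped at one. For small $\alpha$ and $\e$, the worst-case randomized oracle complexity of reaching accuracy $\e$ has exact order $\alpha^{-4}\e^{-3}$. A restarted form of Interpolated Normalized Gradient Descent is optimal. The hard functions are nonconvex and piecewise twice continuously differentiable, in dimension polynomial in $1/(\alpha\e)$. We also construct one Lipschitz function on $\R^3$, with linearly growing modulus, on which Goldstein's exact iteration from suitable initial points has error $\Omega(1/i)$ after $i$ steps, for all radii no smaller than the squared distance to the minimizer.
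\end{abstract}

\noindent{\bf Key words:} Goldstein modulus, oracle complexity, lower bound, growth condition, piecewise smooth
\medskip

\noindent{\bf AMS Subject Classification:} 90C56, 90C60, 49J52

\section{Introduction: growth and complexity}
Growth conditions matter to algorithm designers because of the convergence rates they imply. This work measures the rate implied by one recent condition. Let $f$ be a Lipschitz function on a Euclidean space $\X$, with Clarke subdifferential $\partial f$. Write $B_r(x)$ for the closed ball of radius $r$ around $x$, and $g_r(x)$ for the shortest vector in the Goldstein subdifferential $\partial_r f(x)=\conv\partial f(B_r(x))$ of \cite{goldstein}. Kong and Lewis \cite{kl} define the {\em Goldstein modulus}
\[
\Gamma f(x)~=~\inf\{r>0:|g_r(x)|\le r\},
\]
and say that it {\em grows linearly} at a minimizer $\bar x$ if, for some $\alpha>0$,
\begin{equation}\label{growth}
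\Gamma f(x)~\ge~\alpha|x-\bar x|\qquad\mbox{for all $x$ near $\bar x$.}
\end{equation}

Lewis and Pirani \cite{lp} recast (\ref{growth}) as the absence of ``Goldstein flat'' directions. They verify it for two classes of {\em piecewise $\Ct$} functions (local continuous selections of finitely many $\Ct$ functions): those that are strongly convex, and those with quadratic growth and a regular list of active gradients. Their motivation is the linear convergence often observed for the Interpolated Normalized Gradient Descent method (INGD) of \cite{ingd}, run with restarts.

The fast rates proved in this line of work use more than (\ref{growth}). The dimension-free, nearly linear rate of Davis and Jiang \cite{dj}, for example, relies on an active manifold. From (\ref{growth}) alone, \cite[Theorem 3.2]{kl} obtains only an error $\mbox{O}(\frac{\log s}{s})$ after $s$ exact evaluations of vectors $g_r(x)$. We ask how much the growth condition can deliver by itself.

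\subsection*{Contributions}
We strengthen (\ref{growth}) to a global condition on 1-Lipschitz functions (Definition \ref{class}). A routine argument then shows that INGD with restarts reaches accuracy $\e$ in $\mbox{O}(\alpha^{-4}\e^{-3})$ expected oracle calls. Our main result, Theorem \ref{main}, is a matching lower bound for all small $\alpha$ and $\e$. It applies to every randomized algorithm, and the hard functions are piecewise $\Ct$. Thus no dimension-free guarantee based on the growth condition can be nearly linear, or can even improve on that for INGD by more than a constant factor.

These hard functions depend on $\e$, as does their dimension, so the theorem does not concern the asymptotic rate on a fixed function. Our second result does, for Goldstein's exact iteration. Theorem \ref{exact} gives a single function on $\R^3$ on which, from suitable initial points, the rate $\frac{\log s}{s}$ of \cite{kl} is attained.

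The closest earlier result is due to Kornowski \cite{korn}. In a suitable parameter range, he proves that zero-respecting algorithms need $\Omega(r^{-1}\e^{-3})$ calls to find a point with $|g_r(x)|\le\e$. For general randomized algorithms, \cite{ks} gives $\Omega(\e^{-2})$. Kornowski's function is monotone in each coordinate, so it has no isolated minimizer and violates (\ref{growth}). Our construction shares his two-level design, in which blocks of coordinates are found one after another, and each block one coordinate at a time. The new difficulty is that we must exclude approximate Goldstein stationarity at {\em every} point away from the minimizer, including points that no algorithm visits. Yue, Fang and Lin \cite{yfl} address a similar difficulty for smooth Polyak--\L ojasiewicz functions. We also borrow maxima with small offsets from the Nemirovski--Yudin tradition \cite{ny}, a hidden path surrounded by a return flow from \cite{hpv}, and the random rotation argument of \cite{ws,cdhs}.

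\subsection*{Organization}
Section \ref{sec-model} fixes the model and records the upper bound. Section \ref{sec-hide} shows how to conceal a linear function from an algorithm. Section \ref{sec-valley} uses that tool to build a long valley, and Section \ref{sec-series} connects many valleys in series. Section \ref{sec-lower} proves the main result. Section \ref{sec-exact}, which is independent of the others, treats the exact iteration.

\section{Global growth and restarts}\label{sec-model}
Condition (\ref{growth}) leaves the neighborhood unspecified, so it supports no uniform complexity bound. We therefore impose it everywhere. Since $\Gamma f$ never exceeds the Lipschitz constant, we must cap the distance.

\begin{defn}\label{class}
{\rm For $0<\alpha\le1$, the class ${\mathcal F}_\alpha$ consists of the 1-Lipschitz functions $f$, on Euclidean spaces of any dimension, with a minimizer $\bar x\in B_1(0)$ such that
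\[
\Gamma f(x)~\ge~\alpha\min\{|x-\bar x|,1\}\qquad\mbox{for all }x.
\]}
\end{defn}

Such functions have no Clarke critical point other than $\bar x$. We will verify membership through the inequality $\Gamma f(x)\ge\min\{r,|g_r(x)|\}$, valid for all $r>0$.

An algorithm chooses each query point as a measurable function of a random seed and the earlier replies. Its output counts as a query. For the lower bound, the oracle may be any {\em local} one: it is defined for all locally Lipschitz functions, and gives the same reply at $x$ for functions that agree near $x$. It may, for instance, return $f(x)$, all of $\partial f(x)$, and all directional derivatives. The upper bound needs only values, and gradients at points of differentiability.

\begin{prop}[INGD with restarts]\label{upper}
For any $f\in{\mathcal F}_\alpha$ and $0<\e<1$, the restarted INGD method in Appendix \ref{app} returns a point $x$ satisfying $f(x)-f(\bar x)\le|x-\bar x|\le\e$ after at most $C\alpha^{-4}\e^{-3}$ expected oracle calls, where $C$ is an absolute constant.
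\end{prop}

\pf See Appendix \ref{app}. \finpf

\section{Concealing an average}\label{sec-hide}
One gradient reveals a linear function completely. We perturb the average $\mu(z)=\frac1k\sum_i z_i$ on $\R^k$ so that it reveals only one coordinate at a time. Fix $\sigma>0$, and for $s\in[k]=\{1,\ldots,k\}$ define
\[
M_s(z)=\frac1k\sum_{i=1}^k z_{\min\{i,s\}},\qquad
P_s(z)=\max_{i\ge s}\big\{|z_i-z_s|-(i-s)\sigma\big\}\ge0.
\]
The perturbed average, and the perturbation itself, are
\[
m(z)=\max_{s\in[k]}\big\{M_s(z)-2P_s(z)-s\sigma\big\},\qquad \nu=m-\mu .
\]

\begin{lem}[Concealed average]\label{hide}
The following hold for all $z\in\R^k$.
\begin{enumerate}
\item[{\rm(i)}] $|\nu(z)|\le k\sigma$.
\item[{\rm(ii)}] There is an index $s$ with $\max_{i\ge s}|z_i-z_s|\le3k\sigma$ such that every vector in $\partial\nu(z)$ is supported on $\{s,\ldots,k\}$, has coordinates summing to zero, and has norm at most $4$.
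\item[{\rm(iii)}] If $|z_l|<\sigma/4$ for all $l\ge i$, then $m(z)$ is unchanged when all maxima in its definition are restricted to indices at most $i$. The resulting formula involves only $z_1,\ldots,z_i$.
\end{enumerate}
\end{lem}

\pf
The term $s=k$ shows $\nu\ge-k\sigma$. Since
\[
|M_s-\mu|~\le~\max_{i\ge s}|z_i-z_s|~\le~P_s+k\sigma,
\]
term $s$ is at most $\mu+k\sigma-P_s$. This proves (i), and shows that $P_s\le2k\sigma$ for each maximizing $s$. The vector $\nabla(M_s-\mu)$ is supported on $\{s,\ldots,k\}$, sums to zero, and has norm at most $1$. The same holds for subgradients of $P_s$, with norm at most $\sqrt2$. The least maximizing $s$ therefore satisfies (ii).

In (iii), the coordinates from $i$ onward differ by less than $\sigma/2$. Hence, for $s\le i$, each term of $P_s$ with index beyond $i$ is smaller than term $i$. In particular $P_i=0$. For $s>i$ we have $M_s<M_i+\sigma/2$, so term $s$ of $m$ is smaller than term $i$.
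\finpf

Property (ii) will preserve growth. It makes subgradients of $\nu$ orthogonal to constant vectors, and nearly orthogonal to $z$ itself.

\section{A long valley}\label{sec-valley}
Fix a positive even integer $n$ and a positive multiple $K$ of $40$, and set
\[
k=nK^2,\qquad \eta=\frac1{100K},\qquad \delta=10^{-6},\qquad \sigma=\frac{\delta}{3nk^{3/2}}.
\]
In a Euclidean space $\Y$, take orthonormal vectors $u_{-1}$, $u_0$ and $w_{j,i}$, for $j\in[K]$ and $i\in[k]$. We call $w_{j,1},\ldots,w_{j,k}$ {\em block} $j$, and put $u_j=k^{-1/2}\sum_iw_{j,i}$. Define
\[
p_j=u_{j-1}+u_j\quad(0\le j\le K),\qquad q_j=\tfrac12(p_j+p_{j+1})\quad(0\le j<K),\qquad q_K=p_K.
\]
Consecutive points $p_j$ are $\sqrt2$ apart, and all other pairs are $2$ apart. Consecutive edges of the path $p_0,\ldots,p_K$ are orthogonal.

For a parameter $\theta\in[0,1]$ and $y\in\Y$, let
\[
a_j(y)~=~\eta\Big(|y-q_j|^2-4j-\theta\sqrt k\,\nu\big(\ip{y}{w_{j+1,1}},\ldots,\ip{y}{w_{j+1,k}}\big)\Big),
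\]
omitting the last term when $j=K$. We call that term the {\em noise}. By Lemma \ref{hide}, it contributes at most $\eta\delta/(3n)$ to $|a_j|$, and at most $4\eta\sqrt k\le\sqrt n$ to the norm of a subgradient. We have $a_j\ge-0.1$ everywhere, and $a_j\le0.1$ on $B_1(p_j)$.

For $x=(y,t)\in\Y\times\R$, define the {\em facets}
\begin{align*}
W_j&=1000\big(|y-p_j|^2-\tfrac34\big), & A_j^\pm&=\pm t+a_j(y) &&(0\le j\le K),\\
C_j&=2t-1+\eta\big(|y-q_{j-1}|^2+4j\big) &&&&(1\le j\le K),\\
H^0&=9+\tfrac14\max\big\{|y-p_0|,\tfrac12\big\}, & H^\pm&=9\pm\tfrac12(t-8),
\end{align*}
and the functions
\begin{gather*}
T_j=\max\{W_j,A_j^+,A_j^-,C_j\},\qquad H=\max\{H^0,H^+,H^-\},\\
V_\theta=\min_{0\le j\le K}T_j,\qquad G_\theta=\min\{H,V_\theta\}.
\end{gather*}
The facet $C_0$ is absent from $T_0$.

The function $V_\theta$ is a valley with walls $W_j$, cut into the funnel $H$. Its floor, at $t=0$, descends from $p_0$ to $p_K$. A ridge separates the valley from the bottom of the funnel. The facets $C_j$ make this ridge descend in the opposite direction, toward $p_0$, where it opens into the valley.

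Write $\bar x=(p_K,0)$ and $\|(y,t)\|=\max\{|y|,|t|\}$.

\begin{lem}[Confinement]\label{confine}
For every $\theta\in[0,1]$, the following hold.
\begin{enumerate}
\item[{\rm(i)}] If $T_j(x)\le H(x)$, then $|y-p_j|<0.89$, $|t|<27$ and $H(x)<27$. Consequently $V_\theta+28>H$ everywhere.
\item[{\rm(ii)}] The unique minimizer of $G_\theta$ is $\bar x$. If $\|x-\bar x\|\le\frac12$, then $T_j(x)>H(x)$ for all $j<K$, and $G_\theta(x)=|t|+\eta|y-p_K|^2-4K\eta$.
\end{enumerate}
\end{lem}

\pf
Put $d=|y-p_j|$. We always have $H\le13+|t|/2+d/4$. If $T_j\le H$, then $|t|\le H+0.1$, so
\[
1000(d^2-\tfrac34)~\le~H~\le~26.1+d/2.
\]
This forces $d<0.89$, and (i) follows, since $T_j\ge-0.1$.

For $j<K$ we have $T_j\ge a_j>-4K\eta$, while $T_K\ge|t|+a_K$ and $H\ge9$. If $\|x-\bar x\|\le\frac12$, then $T_K=|t|+a_K<9$, and $|y-p_j|\ge\sqrt2-\frac12>0.89$ for $j<K$. This proves (ii).
\finpf

We need one fact from plane geometry.

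\begin{lem}\label{triangle}
Suppose that $|p-p'|=\sqrt2$, and that $b$ is orthogonal to $p-p'$, with $|b|^2\le\frac12$. Let $Z$ be a nonempty subset of $\{p,\frac12(p+p'),p',p'+b\}$. Suppose $|y-p'|\ge0.86$, and also $|y-p|\ge0.86$ if $p\in Z$. Then $\dist(y,\conv Z)\ge0.05$.
\end{lem}

\pf
If $p\notin Z$, then $\conv Z\subset B_{0.8}(p')$. In general, a point of $\conv Z$ has the form $p'+\lambda(p-p')+\lambda'b$, with $\lambda\ge0$ and $0\le\lambda'\le1-\lambda$. For $\lambda\le\frac12$, its squared distance to $p'$ is at most $2\lambda^2+\frac12(1-\lambda)^2\le\frac58$. For $\lambda\ge\frac12$, its squared distance to $p$ is at most $\frac52(1-\lambda)^2\le\frac58$. Since $\frac58<0.8^2$, the result follows.
\finpf

The next result is the heart of the construction.

\begin{prop}[Uniform descent directions]\label{descent}
If $\|x-\bar x\|\ge\frac14$, then some unit vector has inner product at least $\eta/200$ with every vector in $\partial G_\theta(z)$, for all $z\in B_\delta(x)$ and all $\theta\in[0,1]$.
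\end{prop}

\pf
Write $x=(y,t)$, $z=(z_y,z_t)$ and $B=B_\delta(x)$. A facet of $T_j$ is {\em active} at $(z,\theta)$ if its value equals both $T_j(z)$ and $G_\theta(z)$, and similarly for facets of $H$. It {\em occurs} if it is active somewhere in $B\times[0,1]$. By the rule for finite maxima and minima \cite[Proposition 2.3.12]{clarke}, $\partial G_\theta(z)$ lies in the convex hull of the subdifferentials of the active facets, so we need consider only those.

Let $J$ be the set of $j$ for which a facet of $T_j$ occurs. For $j\in J$, Lemma \ref{confine} gives $|z_y-p_j|\le0.9$ on $B$. Hence $T_j$ varies by less than $0.01$ over $B\times[0,1]$, and $J$ is contained in a pair of consecutive indices.

\medskip\noindent{\em Removing the noise.}
For $j\in J\setminus\{K\}$, let $s$ be the least index such that some $z\in B$ satisfies
\[
\max_{i\ge s}|\ip{z_y}{w_{j+1,i}-w_{j+1,s}}|\le3k\sigma.
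\]
Let $N_j$ consist of the combinations of $w_{j+1,s},\ldots,w_{j+1,k}$ whose coefficients sum to zero. By Lemma \ref{hide}(ii), $N_j$ contains all subgradients of the noise in $a_j$, throughout $B$. The projection of this $z_y$ onto $N_j$ has norm at most $3k^{3/2}\sigma\le\delta$, so that of $y$ has norm at most $2\delta$. Let $N$ be the sum of the spaces $N_j$, and $y'$ the projection of $y$ onto $N^\perp$. Then $|y-y'|\le4\delta$, and all the points $p_j,q_j$ lie in $N^\perp$.

Suppose that $Z$ is a nonempty set of such points, with
\begin{equation}\label{far}
\dist(y,\conv Z)\ge0.05.
\end{equation}
Let $v=v(Z)$ be the unit vector pointing to $y'$ from its nearest point in $\conv Z$. Then
\begin{equation}\label{test}
v\perp N\qquad\mbox{and}\qquad\ip{z_y-c}{v}\ge0.05-9\delta\ge0.04\quad(z\in B,~c\in Z).
\end{equation}
In particular, the noise contributes nothing to inner products with $v$.

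\medskip\noindent{\em Sorting the facets.}
According to their slope in $t$, we call $A_j^+,C_j,H^+$ {\em rising}, $A_j^-,H^-$ {\em falling}, and $W_j,H^0$ {\em level}. Comparing facets within $T_j$ or within $H$ shows that activity requires
\[
A_j^-\!:z_t\le0,\quad A_j^+\!:z_t\ge0,\quad C_j\!:z_t\ge0.8,\quad H^-\!:z_t\le7.75,\quad H^+\!:z_t\ge8.25.
\]
The {\em centers} of $W_j$, $A_j^\pm$, $C_j$ and $H^0$ are $p_j$, $q_j$, $q_{j-1}$ and $p_0$ respectively. We note two facts.
\begin{enumerate}
\item[(a)] The center $p$ of any occurring level facet satisfies $|y-p|\ge0.86$. For $W_j$, this follows from $T_j\ge-0.1$. If $H^0$ were active at $z$ with $|z_y-p_0|^2\le\frac34$, then $|z_t-8|\le\frac12$, giving the contradiction $T_0(z)<9$.
\item[(b)] If $H^0$ occurs, then $J\subset\{0\}$. Indeed, suppose $1\le j\in J$. Then $|z_y-p_0|\le2.9$ on $B$, so activity of $H^0$ implies $H<10$ and $z_t>6.5$ on $B$. But then $T_j\ge C_j>12>H$ on $B$.
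\end{enumerate}

\noindent{\em Case 1: rising and falling facets do not both occur.}
Let $Z$ be the set of centers of occurring level facets. If $Z$ is empty, put $v=0$. Otherwise, fact (a) and Lemma \ref{triangle} give (\ref{far}), and we put $v=v(Z)$. Gradients of active level facets have inner product at least $\frac18$ with $(v,0)$. For walls this follows from (\ref{test}), and for $H^0$ from $Z=\{p_0\}$, which holds by (b). Subgradients of the other active facets have inner product at least $-4\eta$ with $(v,0)$, and their $t$-components have a common sign and size at least $\frac12$. Hence one of the vectors $(v,\pm1)$ has inner product at least $\frac18$ with all these subgradients.

\medskip\noindent{\em Case 2: some $A_j^-$ occurs, along with a rising facet.}
The rising facet must have type $A^+$, so $|t|\le\delta$. Then $T_j<1$ on $B$, and only facets of types $W$ and $A^\pm$ occur. Let $Z$ be the set of their centers, and $i=\min J$.

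If $i=K$, then $Z=\{p_K\}$, and (\ref{far}) holds by hypothesis. If $i<K$, then $|y-p_{i+1}|\ge0.86$, for otherwise
\[
T_{i+1}~=~|z_t|+a_{i+1}~<~|z_t|+a_i~\le~T_i\qquad\mbox{on }B\times[0,1].
\]
Here the strict inequality holds because $|z_y-q_{i+1}|^2<3$. Since $Z\subset\{p_i,q_i,p_{i+1},q_{i+1}\}$, fact (a) and Lemma \ref{triangle} give (\ref{far}). By (\ref{test}), all subgradients of active facets have inner product at least $0.08\eta$ with $(v(Z),0)$.

\medskip\noindent{\em Case 3: $H^-$ occurs, along with a rising facet.}
Now $z_t<8$ on $B$, and $T_j>8.99$ on $B$ for each $j\in J$. The rising facet is therefore some $C_j$, so $z_t>0$ on $B$. By (b), the only occurring facets are $H^-$ and those of types $W$ and $C$. Let $Z$ be the set of centers of the latter, and $i=\max J\ge1$.

If $|y-p_{i-1}|<0.86$, then on $B$ we have $W_{i-1}<0$ and $A_{i-1}^\pm<8.1$, and also $C_{i-1}<C_i$ when $i\ge2$. Thus $T_{i-1}<T_i$, contradicting $i\in J$. So $|y-p_{i-1}|\ge0.86$. Since $Z\subset\{p_i,q_{i-1},p_{i-1},q_{i-2}\}$, with the last point absent if $i=1$, we again obtain (\ref{far}). The vector $(v(Z),-0.02\eta)$ has inner product at least $80$ with the wall gradients, at least $0.04\eta$ with the gradients of type $C$, and exactly $0.01\eta$ with $\nabla H^-$.

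\medskip
In each case our vector has norm at most $2$ and inner products at least $\eta/100$, so normalizing completes the proof.
\finpf

\section{Valleys in series}\label{sec-series}
One valley accounts for the dependence on $\e$. To capture the dependence on $\alpha$, we use $n$ valleys, each opening the next.

Consider points $x=(x^1,\ldots,x^n)$, where $x^\ell=(y^\ell,t^\ell)\in\Y\times\R$. All copies share $u_{-1}$ and $u_0$, and hence $H$. Copy $\ell$ has its own blocks, and we mark its objects with a superscript $\ell$. From now on $\bar x=(\bar x^1,\ldots,\bar x^n)$. Define
\[
\beta_\ell=\min\Big\{30,~200\big(\|x^\ell-\bar x^\ell\|-\tfrac14\big)_+\Big\},\qquad
\theta_\ell=\min_{\ell'>\ell}(\beta_{\ell'}-29)_+,
\]
with $\beta_0=0$ and $\theta_n=1$, and set
\[
F(x)~=~\sum_{\ell=1}^n\min\Big\{H(x^\ell),~\beta_{\ell-1}+V^\ell_{\theta_\ell}(x^\ell)\Big\}.
\]
Notice that $\beta_\ell=30$ when $\|x^\ell-\bar x^\ell\|\ge0.4$, in which case summand $\ell+1$ is just $H$. The factors $\theta_\ell$ prevent the noise of different copies from accumulating.

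\begin{prop}[Global growth]\label{series}
The function $F$ has the following properties.
\begin{enumerate}
\item[{\rm(i)}] It is piecewise $\Ct$, and has unique minimizer $\bar x$. If $\|x^\ell-\bar x^\ell\|\le\frac14$ for all $\ell$, then
\[
F(x)-F(\bar x)=\sum_\ell\big(|t^\ell|+\eta|y^\ell-p_K^\ell|^2\big).
\]
\item[{\rm(ii)}] It is $3000\sqrt n$-Lipschitz.
\item[{\rm(iii)}] Let $c_0=\delta/40$ and $\rho=|x-\bar x|/\sqrt n>0$. Then every vector in $\partial_{c_0\rho}F(x)$ has norm at least $c_0\min\{\eta\rho,1\}$.
\end{enumerate}
\end{prop}

\pf
The function $F$ is built by finitely many sums, products, maxima and minima from polynomials and the distances $|y^\ell-p_0|$ and $|y^\ell-p_K^\ell|$. Each distance enters only through its maximum with a positive constant, so we may smooth it near zero without changing $F$. Thus $F$ is piecewise $\Ct$. The rest of (i) follows from Lemma \ref{confine}(ii).

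The variable $x^\ell$ affects the other summands only through the 200-Lipschitz function $\beta_\ell$. Summand $\ell+1$ is nondecreasing and 1-Lipschitz in $\beta_\ell$. By our bound on the size of the noise, the summands before $\ell$ are together $\eta\delta$-Lipschitz in $\beta_\ell$.

At a given point, let $\ell$ be the last summand in which some $T_j^\ell$ with $j<K$ attains the minimum, if there is one. If $\ell>1$, then $\beta_{\ell-1}<28$, by Lemma \ref{confine}(i). Hence, near this point, $\theta_{\ell'}=0$ for all $\ell'<\ell-1$, and summand $\ell-1$ is free of noise by Lemma \ref{confine}(ii). So at most one copy contributes noise to a gradient of $F$, and the contribution has norm at most $\sqrt n$. Apart from this, each of the $n$ partial gradients has norm at most $2000+200+1$, by Lemma \ref{confine}(i). This proves (ii).

For (iii), put $d_\ell=|x^\ell-\bar x^\ell|$, so $\max_\ell d_\ell\ge\rho$. In each of three cases we test subgradients against a vector supported on one copy.

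First suppose that the largest distance $d_\ell$ is at least $40$. Near $B_{d_\ell/20}(x)$, summand $\ell$ equals $H$ and $\beta_\ell$ is constant. There, $H-9$ is the distance to $x^\circ=(p_0,8)$ in a norm lying between $\frac15|\cdot|$ and $\frac12|\cdot|$. Since $|x^\ell-x^\circ|\ge d_\ell-9\ge d_\ell/2$, any $z$ in this ball and $g\in\partial H(z^\ell)$ satisfy
\[
\ip{g}{x^\ell-x^\circ}~\ge~\tfrac15|x^\ell-x^\circ|-|z^\ell-x^\ell|~\ge~\tfrac1{10}|x^\ell-x^\circ|.
\]
We obtain the lower bound $\frac1{10}$.

Next suppose that all $d_\ell<40$, so $c_0\rho<\delta$, and that $\|x^\ell-\bar x^\ell\|\ge0.2$ for some $\ell$. Take the first such $\ell$. Then $\beta_{\ell-1}=0$ on $B_\delta(x)$, so summand $\ell$ is $G^\ell_{\theta_\ell}$ there, and $\theta_\ell$ does not depend on $x^\ell$. If $\|x^\ell-\bar x^\ell\|\ge0.45$, then $\beta_\ell$ is constant on the ball, and Proposition \ref{descent} gives the bound $\eta/200$. Otherwise Lemma \ref{confine}(ii) describes summand $\ell$ on the ball. Take
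\[
v=\Big(\frac{y^\ell-p^\ell_K}{|y^\ell-p^\ell_K|},~\mbox{sgn}\,t^\ell\Big),
\]
replacing the first entry by zero if $|y^\ell-p_K^\ell|<0.1$, and the second by zero if $|t^\ell|<0.1$. Along $v$, throughout the ball, summand $\ell$ increases at rate at least $0.19\eta$, and $\beta_\ell$ does not decrease. The other summands thus decrease at total rate at most $300\eta\delta$. We again obtain the bound $\eta/200$, which exceeds $c_0\eta\rho$.

In the remaining case, the formula in (i) holds on $B_\delta(x)$. Some $\ell$ satisfies $|t^\ell|\ge\rho/2$ or $|y^\ell-p_K^\ell|\ge\rho/2$. On $B_{c_0\rho}(x)$, these alternatives give the bounds $1$ and $\eta\rho/2$ respectively.
\finpf

\section{The lower bound}\label{sec-lower}
We now disclose the vectors $w^\ell_{j,i}$ on a fixed schedule. Order the $nK$ blocks first by copy $\ell$ and then by $j$, and give each block $h=k/1600$ consecutive {\em rounds}. After the $i$th round of a block we disclose its $i$th vector, and after its last round we disclose the whole block.

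Call a point $x$ {\em quiet} in a given round if, for each $\ell$ with $|y^\ell|\le3$, every vector $w$ of copy $\ell$ not disclosed before that round satisfies $|\ip{y^\ell}{w}|<\sigma/4$.

\begin{lem}[Quiet queries]\label{quiet}
If $x$ is quiet in some round, then $F$ agrees near $x$ with a function determined by $x$ and the vectors disclosed by the end of that round. If the round is among the first $nKh/2$, then $F(x)-F(\bar x)\ge9n/2$.
\end{lem}

\pf
Suppose that the round is the $i$th of block $j_0$ in copy $\ell_0$. Consider this or any later block, say block $j$ of copy $\ell$. If $|y^\ell|\le3$, then, since at most $h$ vectors of the block are disclosed,
\[
\ip{y^\ell}{u^\ell_j}~\le~3\sqrt{h/k}+\sqrt k\,\sigma/4~<~0.08.
\]
Hence $|y^\ell-p^\ell_j|>0.9$, an inequality that also holds when $|y^\ell|>3$. By Lemma \ref{confine}(i), we can delete $T_j^\ell$ from the formula for $F$ near $x$. Taking $j=K$ shows that $\beta_\ell=30$ near $x$ for all $\ell\ge\ell_0$.

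Consequently, near $x$, the summands after $\ell_0$ equal $H$, those before $\ell_0$ involve only disclosed vectors, and $\theta_{\ell_0}=1$. If $|y^{\ell_0}|>3$, then summand $\ell_0$ also equals $H$. Otherwise, undisclosed vectors enter it only through $a_j$ for $j=j_0-1$. Drop superscripts, and let $z\in\R^k$ list the coordinates of $y$ in block $j_0$. Since $\ip{y}{u_{j_0}}=\sqrt k\,\mu(z)$, we have
\[
a_j(y)~=~\eta\big(|y|^2-\ip{y}{u_{j-1}+2u_j}+\tfrac32-4j-\sqrt k\,m(z)\big).
\]
By Lemma \ref{hide}(iii), near $x$ this expression involves only the first $i$ vectors of block $j_0$.

In the first $nKh/2$ rounds we have $\ell_0\le n/2$, so at least $n/2$ summands are no smaller than $9$. Every summand is at least its value at $\bar x$, which is negative. The last claim follows.
\finpf

All the ingredients of the main result are now in place.

\begin{thm}[Complexity under Goldstein growth]\label{main}
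There is an absolute constant $c>0$ with the following property. For all $\alpha,\e\in(0,c]$, there is a Euclidean space $\X$, of dimension polynomial in $1/(\alpha\e)$, such that for every randomized algorithm with a local oracle, some piecewise $\Ct$ function $f\in{\mathcal F}_\alpha$ on $\X$ satisfies, with probability at least $\frac9{10}$,
\[
f(x_i)-\min f~>~\e\qquad\mbox{for all queries $x_i$ with }i\le c\,\alpha^{-4}\e^{-3}.
\]
Near its minimizer, $f$ is convex and piecewise linear-quadratic.
\end{thm}

\pf
Let $n$ be the largest even integer not exceeding $(c_0/(3000\alpha))^2$, and $K$ the largest multiple of $40$ not exceeding $10^{-5}/\e$. For small $c$, both are positive, and
\[
Q~=~\frac{nKh}{2}~=~\frac{n^2K^3}{3200}~\ge~c\,\alpha^{-4}\e^{-3}.
\]
Define
\[
f(x)~=~\frac{\eta}{3000n}\,F\Big(\frac{\sqrt n}{\eta}\,x\Big).
\]
By Proposition \ref{series}, $f$ is 1-Lipschitz and has the claimed structure, and its minimizer has norm $\sqrt2\eta\le1$. A point $x$ at distance $d$ from that minimizer corresponds to $\rho=d/\eta$. For the radius $r=c_0d/\sqrt n$ we deduce
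\[
\Gamma f(x)~\ge~\min\{r,|g_r(x)|\}~\ge~\frac{c_0}{3000\sqrt n}\min\{d,1\}~\ge~\alpha\min\{d,1\}.
\]
Thus $f\in{\mathcal F}_\alpha$. An error of $9n/2$ in $F$ corresponds to an error of $3\eta/2000>\e$ in $f$. Since the scaling is known, we can regard the algorithm as querying $F$, once per round.

Let $\dim\Y=2+Kk+D$, where $D=\lceil1440(nKk)^2/\sigma^2\rceil$. Independently for each copy, choose the vectors $w^\ell_{j,i}$ as a uniformly random orthonormal family orthogonal to $u_{-1}$ and $u_0$. Consider an auxiliary run of the algorithm, in which each query, quiet or not, is answered from the truncated formula in the proof of Lemma \ref{quiet}. Each auxiliary query is a function of the seed and the previously disclosed vectors. Given these, each undisclosed vector $w$ is uniform on the unit sphere of a subspace of dimension at least $D$. When $|y^\ell|\le3$, Chebyshev's inequality gives
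\[
\mbox{Prob}\big\{|\ip{y^\ell}{w}|\ge\sigma/4\big\}~\le~\frac{144}{\sigma^2D}.
\]
There are $nKk$ vectors and $Q\le nKk$ rounds. So with probability at least $\frac9{10}$, the first $Q$ auxiliary queries are all quiet. In that event, Lemma \ref{quiet} shows inductively that they coincide with the true queries, and that each has error at least $9n/2$. By averaging, some fixed choice of the vectors achieves the same probability over the seed.
\finpf

Since $f$ is 1-Lipschitz, these queries also lie at distance more than $\e$ from the minimizer. Proposition \ref{upper} is therefore optimal up to an absolute constant, for small $\alpha$ and $\e$, whether we measure accuracy by value or by distance. The hard functions are nonconvex, and we do not determine the complexity of the convex members of ${\mathcal F}_\alpha$.

\section{Exact Goldstein steps}\label{sec-exact}
We end by showing that Goldstein's own iteration,
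\begin{equation}\label{iteration}
x_{i+1}~=~x_i-r_i\frac{g_{r_i}(x_i)}{|g_{r_i}(x_i)|},
\end{equation}
can be slow under (\ref{growth}) on a fixed function of three variables. If $g_{r_i}(x_i)=0$, we set $x_{i+1}=x_i$. The idea is to scatter small, nearly flat patches over a norm, so that the iterates circle an axis instead of descending along it.

\begin{thm}[Slow exact descent]\label{exact}
There is a Lipschitz function $f\colon\R^3\to\R$, piecewise linear around each nonzero point, with $f(0)=0$ and $f\ge\frac14|\cdot|$, whose Goldstein modulus grows linearly at $0$, and with the following property. There are initial points $x_0\ne0$ arbitrarily near $0$ such that, for all radii $r_i\ge|x_i|^2$, the iterates {\rm(\ref{iteration})} satisfy
\[
f(x_i)~\ge~\frac{1}{4(i+|x_0|^{-1})}\qquad(i=0,1,2,\ldots).
\]
\end{thm}

\pf
For $x=(y,t)\in\R^2\times\R$ with $y\ne0$ and $t>0$, put $e=y/|y|$ and $\omega=100|y|/t$, and let $e'$ be the rotation of $e$ through $\pi/2$. For a small constant $\tau>0$, consider the region
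\[
S=\{x:0<t\le\tau,~1\le\omega\le4\}.
\]
We distinguish three zones, $S$, $S\cap\{\omega\ge3\}$ and $S\cap\{\omega\le2\}$, with respective {\em labels} $e'$, $e-e'$ and $-e-e'$. In each zone choose a set of {\em sites}, locally finite in $\{t>0\}$ and symmetric under $y\mapsto-y$, such that every point $(y,t)$ of the zone is within $t^3$ of one of them. Choose the three sets to be disjoint. Each site $c=(y_c,t_c)$ carries the label $d_c$ of its zone, evaluated at $c$. Define
\begin{align*}
\lambda_c(x)&=t-t_c-t_c\ip{d_c}{y-y_c},\\
\phi_c(x)&=\mbox{sgn}(\lambda_c)\min\Big\{|\lambda_c|,~\big(t_c(\kappa_c-|y-y_c|_1)-|\lambda_c|\big)_+\Big\}.
\end{align*}
Choose the constants $\kappa_c\in(0,t_c)$ so small that the supports of the functions $\phi_c$ are disjoint and lie in the balls $B_{t_c^3}(c)$. Set
\[
f(x)=|x|_\infty-\sum_c\phi_c(x).
\]
Around the support of $\phi_c$ we have $|x|_\infty=t$. There, each gradient of $f$ is either {\em flat}, equal to $(t_cd_c,0)$, or {\em steep}, with last coordinate $1$ or $2$ and $y$-component of norm at most $3t_c$. The gradient at $c$ is flat. Thus $f$ is Lipschitz, and $f\ge\frac12|\cdot|_\infty$ because $|\phi_c|\le t_c^2$.

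\medskip\noindent{\em Growth.}
Consider the ball $B_{\alpha|x|}(x)$, for a small constant $\alpha>0$. If it meets no support, then all subgradients $g$ on it satisfy $\ip{g}{x}\ge(3^{-1/2}-2\alpha)|x|$. Otherwise, for small $\alpha$ and $\tau$, the values of $e$, $e'$ and $\omega$ at the relevant sites are within $0.01$ of their values at $x$. Take $v=(e'+2e,1)$ if $\omega(x)\ge\frac52$, and $v=(e'-2e,1)$ if not. Then $v$ has inner product at least $t/2$ with each flat gradient on the ball, and at least $\frac12$ with each steep one. Hence the modulus grows linearly.

\medskip\noindent{\em One step.}
Let $x=(y,t)\in S$, $r\ge t^2$, and $g=g_r(x)=(w,\gamma)$. If $r\ge t/10$, then the ball $B_r(x)$ contains two symmetric sites. Their gradients are opposite, so $g=0$. We may therefore suppose $r<t/10$ and $g\ne0$. The ball contains a site, so $|g|\le2t$. The set $\partial_rf(x)$ is the convex hull of finitely many flat and steep gradients, whose $y$-components have norm at most $4t$. Thus $\gamma\ge0$. If $\gamma>0$, then some steep gradient $(w',\gamma')$ has positive weight in $g$, and minimality of $|g|$ implies $\ip{w}{w'}+\gamma\gamma'=|g|^2$. In either case
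\begin{equation}\label{vertical}
0~\le~\gamma~\le~6t|g|.
\end{equation}
The step therefore lowers $t$ by an amount in $[0,t^2]$.

We claim that the segment $x(s)=x-sg/|g|$, for $0\le s\le r$, stays in $S$. If not, take the largest $s<r$ with $x([0,s])\subset S$. Then $\omega(x(s))$ is $1$ or $4$. Suppose that it is $4$. The point $x((s-2t^3)_+)$ lies in the first two zones, and the sites within $t^3$ of it lie in $B_r(x)$. Their gradients have positive inner product with $g$. So, with $e$ and $e'$ evaluated at $x(s)$, and for small $\tau$,
\[
\ip{e'}{w}\ge-0.02|w|\qquad\mbox{and}\qquad\ip{e-e'}{w}\ge-0.02|w|.
\]
These inequalities give $\ip{e}{w}\ge|\ip{e'}{w}|-0.06|w|$, and hence $\ip{e}{w}\ge|w|/2$. By (\ref{vertical}), the function $100|y|-4t$ is then strictly decreasing along the segment at $x(s)$, contradicting the choice of $s$. If $\omega(x(s))=1$, the third zone similarly gives $\ip{e}{w}\le-|w|/2$, so $100|y|-t$ is strictly increasing. This proves the claim.

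Hence, from any $x_0\in S$, the iterates $x_i=(y_i,t_i)$ remain in $S$ and satisfy $t_{i+1}\ge t_i-t_i^2$. It follows that $1/t_i\le1/t_0+2i$. Since $f(x_i)\ge t_i/2$ and $t_0\ge|x_0|/2$, the result follows.
\finpf

Algorithm 3.1 of \cite{kl} runs (\ref{iteration}) with radii $r_i\ge\frac12\Gamma f(x_i)$, which exceed $|x_i|^2$ near $0$. Finding each radius costs at least $\log_2(L/\Gamma f(x_i))$ evaluations of vectors $g_r(x_i)$, where $L$ is the Lipschitz constant. The proof of \cite[Theorem 3.2]{kl} shows $f(x_i)=\mbox{O}(1/i)$, so in our example $\Gamma f(x_i)\le|x_i|=\mbox{O}(1/i)$. Thus $i$ steps cost $\Omega(i\log i)$ evaluations, and the error after $s$ evaluations has exact order $\frac{\log s}{s}$.

\appendix
\section{Appendix: Proof of Proposition \ref{upper}}\label{app}
We use INGD \cite{ingd} with perturbed sampling and a shortest-vector update, much as in \cite{ddlpy}. The inner-loop estimate is from those works, and we include it for completeness.

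Start at $x=0$ and run stages with $r=1,\frac12,\frac14,\ldots$, stopping after the first stage with $r\le\alpha\e/2$. Below, $\xi$ is uniform on $B_{r^2/8}(0)$ and $s$ is uniform on $[0,1]$, both drawn afresh at each use, and $\hat g=g/|g|$. A stage proceeds as follows.
\begin{enumerate}
\item Set $g=\nabla f(x+\xi)$.
\item If $|g|\le r$, end the stage.
\item If $f(x-r\hat g)\le f(x)-r|g|/4$, replace $x$ by $x-r\hat g$ and go to step 1.
\item Otherwise set $u=\nabla f(x+\xi-sr\hat g)$, replace $g$ by the shortest vector in $[g,u]$, and go to step 2.
\end{enumerate}
The gradients exist almost surely. In step 4, Fubini's theorem and the failed test give
\[
{\mathbb E}\ip{u}{\hat g}~=~\frac1r{\mathbb E}\big(f(x+\xi)-f(x+\xi-r\hat g)\big)~\le~\frac{|g|}4+\frac r4~\le~\frac{|g|}2.
\]
Comparison with $g+\frac18|g|^2(u-g)$ shows that the update reduces $|g|^2$ by at least $|g|^4/16$ in expectation, and it never increases $|g|$. So, in one inner loop, the expected number of updates made with $2^{-i-1}<|g|^2\le2^{-i}$ is at most $64\cdot2^i$. Summing over $2^i<r^{-2}$ bounds the expected length of the loop by $128/r^2$.

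At the end of a stage, $g\in\partial_{2r}f(x)$ and $|g|\le r$, so $\Gamma f(x)\le2r$. If $2r<\alpha$, we deduce $|x-\bar x|\le2r/\alpha$. This proves the claimed accuracy. The objective error starts at most $1$ and never increases, so every stage begins with error at most $4r/\alpha$. Each step reduces the error by at least $r^2/4$, so the stage contains at most $1+16/(\alpha r)$ inner loops, and has expected cost $\mbox{O}(\alpha^{-1}r^{-3})$. These bounds grow geometrically, and the last stage has $r>\alpha\e/4$. The total is therefore $\mbox{O}(\alpha^{-4}\e^{-3})$.

\end{document}
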